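# A Short Analysis of Physarum Dynamics for Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Straszak and Vishnoi proved that the discrete Physarum dynamics solve the undirected and the directed transshipment problem, with integer demands and positive integer costs, in pseudo-polynomially many steps. Their results assume a small step size, a prescribed starting point and, in the directed case, some added expensive edges. We give short, self-contained proofs of both theorems in the same setting. In the undirected case, two inequalities about the electrical energy replace a combined potential function and its case analysis. In the directed case, an argument about a single cycle replaces flow rounding, the decomposition into basic flows and the comparison of barrier functions. The bounds also improve: the undirected one saves a factor $1/\varepsilon$, and the directed one becomes logarithmic in the total demand.

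## 1 Introduction

The slime mold *Physarum polycephalum* can find a shortest route through a maze [14]. Tero, Kobayashi and Nakagaki [18] modeled it as an electrical network whose edges thicken when they carry much current and shrink otherwise. Ito, Johansson, Nakagaki and Tero [12] introduced a variant for directed graphs.

Both models can be run on the *transshipment problem*. An instance consists of a graph $G=(V,E)$ with incidence matrix $B$, costs $c\in\mathbb Z^E_{>0}$ and nonzero demands $b\in\mathbb Z^V$. We call any $f\in\mathbb R^E$ with $Bf=b$ a *flow*. The undirected problem minimizes $c^\top|f|$ over all flows, and the directed problem minimizes $c^\top f$ over non-negative flows.

The state of the dynamics is a vector $x(k)\in\mathbb R^E_{>0}$. Let $q(k)$ be the electrical flow for the conductances $x_e(k)/c_e$. With step size $h$, the undirected and the directed process are

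$$x(k+1)=(1-h)x(k)+h|q(k)|, \tag{1.1}$$

$$x(k+1)=(1-h)x(k)+hq(k). \tag{1.2}$$

Convergence in continuous time was studied in [8, 12], and [6] gives a short proof for undirected shortest paths. Becchetti et al. [3] bounded the number of discrete steps for shortest paths, and Straszak and Vishnoi [15] did so for transshipment.

Later papers treat linear programs. The discrete analyses in [16, 17] use a potential that combines a cost term with a barrier term, as in the undirected proof of [15]. Becker et al. [4] extend its directed proof: they show that $x(k)$ is near a non-negative solution, and then that this solution is near an optimal one. Our purpose is to show that the two theorems of [15] need much less machinery.

### 1.1 Our results

The input graph has $n$ vertices, $m$ edges and largest cost $C$. The total demand is $b_P:=\sum_{v:b_v>0}b_v$, and the optimal cost is $\mathrm{opt}$.

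**Theorem 1.1 (Undirected transshipment).** *Consider a feasible undirected instance. Let $0<\varepsilon\le 1/2$ and $0<h\le \varepsilon/(10nC)$, and run (1.1) from $x_e(0)=b_P$. Put $y(0)=q(0)$ and $y(k+1)=(1-h)y(k)+hq(k)$. For every $k\ge 4\ln(mC)/(h\varepsilon)$, the vector $y(k)$ is a flow and*
$$\mathrm{opt}\le c^\top|y(k)|\le c^\top x(k)\le(1+\varepsilon)\,\mathrm{opt}.$$

Theorem 1.1 of [15] takes $h=\varepsilon/(10nC)$ and uses $O(nC\ln(nCb_P)/\varepsilon^3)$ steps. For this $h$ our bound is $40nC\ln(mC)/\varepsilon^2$, where $m\le n^2$ in a simple graph.

For the directed problem we use the *preconditioning* of [15]. Let $E_0$ be the set of the $m$ input edges, and put $x_e(0)=1$ on $E_0$. For every pair $u,v$ with $b_u<0<b_v$, add a *new* edge $e=(u,v)$ with $c_e=nC$ and $x_e(0)=2m|b_u|b_v$. Let $E$ be the resulting edge set. Vectors on $E_0$ are extended to $E$ by zeros.

**Theorem 1.2 (Directed transshipment).** *Consider a feasible directed instance. Let $0<\varepsilon\le1/3$ and $0<h\le 1/(2n^5C^2)$, and run (1.2) on the preconditioned instance from the point $x(0)$ above. All iterates are positive. For every $k\ge 24nC\ln(mb_P/\varepsilon)/h$ there is an optimal solution $f^\star$ of the original instance with*
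$$\|x(k)-f^\star\|_\infty<\varepsilon.$$

Theorem 1.2 of [15] takes $h=1/(4n^5C^2b_P)$ and uses $O(nCb_P\ln(mb_P/\varepsilon)/h)$ steps, so it follows from the statement above. With the largest step that we allow, the bound is $O(n^6C^3\ln(mb_P/\varepsilon))$, which is smaller by a factor $b_P^2$. The proof does not assume that the optimum is unique.

**Sources of the ideas.** The level-cut argument and the auxiliary vector $y$ in Section 3 come from [15], which builds on [3, 8]. We reprove what we need, for both processes at once. Tracking the logarithms of the $x_e$ goes back to [12, 13].

Section 4 follows the pattern of the multiplicative weights method [2, 10], and Lemma 4.1 is a summed form of the barrier estimate in [15]. Ene and Vladu [11] use averaged potentials as dual certificates for a different, faster iteration. Bonifaci [7] obtained the time bound $O(1/\varepsilon)$ for the continuous directed dynamics from a feasible start. This corresponds to our bound on $hk$ in Theorem 1.1.

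In Section 5, Lemma 5.2 is the barrier computation of [15] applied to a cycle, and Lemma 5.3 is a variant of the classical augmenting-cycle argument [1]. What we add is the use of one cycle between $x(k)$ and the *nearest* optimum, which makes the rest of the earlier proof unnecessary. Related ideas appear for entropic regularization, whose optimizers trace the continuous directed dynamics from a feasible start [16]. See [9, 19] for its exponential convergence and [5] for arguments with cycles.

**Discussion and open problems.** Our bounds remain polynomial in $C$. It is asked in [15] whether a $(1+\varepsilon)$-approximation of the optimal value can be reached in time polynomial in $n$, $\log C$ and $1/\varepsilon$. We do not settle this, and we do not remove the preconditioning.

## 2 Technical overview

By Ohm's law, both processes are multiplicative. The logarithm of $x_e$ changes at a rate close to $(\Delta_ep-c_e)/c_e$, where $\Delta_ep$ is the potential difference across $e$, taken in absolute value for (1.1). A bound on potential differences controls the error in this approximation.

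In the undirected case, $x_e$ never exceeds its initial value. Hence the time average of $|\Delta_ep|$ is at most about $c_e$, and the average energy is at most about $\mathrm{opt}$. The cost $c^\top x$ decreases in proportion to its excess over the energy, so it cannot stay far above $\mathrm{opt}$.

In the directed case, potential differences cancel around a cycle. On a cycle of positive signed cost, the signed sum of the $c_e\ln x_e$ therefore decreases linearly in time, which forces some forward edge to become tiny. On the other hand, if $x(k)$ is far from every optimum, its difference from the nearest one contains a cycle of positive cost with no tiny forward edge.

## 3 Preliminaries

### 3.1 Electrical flows

Orient undirected edges arbitrarily. The column of $B$ for $e=(u,v)$ is $1_v-1_u$, and for $p\in\mathbb R^V$ we write $\Delta_ep:=p_v-p_u$. Then
$$\sum_e f_e\,\Delta_ep=(Bf)^\top p\qquad\text{for all } f\in\mathbb R^E. \tag{3.1}$$

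For $S\subseteq V$, let $E_S$ be the set of edges with exactly one end in $S$, let $b_S:=\sum_{v\in S}b_v$, and let $\mathrm{in}_S(f):=1_S^\top Bf$ be the net inflow of $f$ into $S$. Note that $|b_S|\le b_P$ and $|\mathrm{in}_S(f)|\le\sum_{e\in E_S}|f_e|$.

For $x>0$, the electrical flow is the unique flow $q$ that satisfies Ohm's law
$$q_e=x_e\,\Delta_ep/c_e$$
for some potentials $p$. It exists whenever a flow exists. With our signs, current runs towards higher potential.

We write $\widehat C$ for the largest cost in the graph on which the process runs. Thus $\widehat C=C$ in Theorem 1.1 and $\widehat C=nC$ in Theorem 1.2. We use the inequalities
$$\ln(1+a)\le a\quad(a>-1),\qquad \ln(1+a)\ge a-a^2\quad(|a|\le 1/2). \tag{3.2}$$

**Lemma 3.1 (Level cuts).** *For every $x>0$ we have $\|q\|_\infty\le b_P$. If moreover $\sum_{e\in E_S}x_e\ge b_S$ for all $S\subseteq V$, then $|\Delta_ep|\le(n-1)\widehat C$ for every edge $e$.*

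*Proof.* If $S=\{v:p_v>t\}$ is a level set, every edge of $E_S$ carries its current into $S$. So
$$\sum_{e\in E_S}|q_e|=b_S\le b_P.$$
Every edge with nonzero current lies in such a cut, which proves the first claim.

Suppose that some edge has $|\Delta_ep|>(n-1)\widehat C$. The vertex potentials divide the interval between the potentials of its ends into at most $n-1$ gaps, so one gap is longer than $\widehat C$. Choose $t$ inside this gap. Then $E_S$ is nonempty, and by Ohm's law each of its edges has $|q_e|>x_e$. Hence $b_S>\sum_{e\in E_S}x_e$, a contradiction. ∎

### 3.2 Invariants of both processes

By Ohm's law, as long as $x(k)>0$, both updates have the form $x_e(k+1)=x_e(k)(1+a_e(k))$, where
$$c_e\,a_e(k)=\begin{cases}h\,(|\Delta_ep(k)|-c_e)&\text{for (1.1)},\\ h\,(\Delta_ep(k)-c_e)&\text{for (1.2)}.\end{cases} \tag{3.3}$$

**Lemma 3.2 (Invariants).** *Run either process from $x(0)>0$, with $\eta:=hn\widehat C\le1/2$. Let $y(k+1)=(1-h)y(k)+hq(k)$, where $|y(0)|\le x(0)$, and where $y(0)=x(0)$ in the case of (1.2). Assume that*
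$$\mathrm{in}_S(y(0))\ge b_S\quad\text{whenever } b_S>0. \tag{3.4}$$
*Then for all $k\ge0$ and all edges $e$:*

1. *$0<x_e(k)\le\max\{x_e(0),b_P\}$ and $|y_e(k)|\le x_e(k)$;*
2. *$By(k)-b=(1-h)^k(By(0)-b)$;*
3. *$|a_e(k)|\le c_e|a_e(k)|\le\eta$.*

*Proof.* Items 1 and 2 hold for $k=0$. Assume that they hold for $k$. If $b_S>0$, then these two items and (3.4) give
$$\sum_{e\in E_S}x_e(k)\ge\mathrm{in}_S(y(k))\ge b_S.$$
So Lemma 3.1 applies, and item 3 follows from (3.3). In particular $x(k+1)>0$.

The upper bound on $x(k+1)$ follows from $\|q(k)\|_\infty\le b_P$, and item 2 for $k+1$ follows from $Bq(k)=b$. Finally, $|y(k+1)|\le x(k+1)$ holds by the triangle inequality for (1.1), and because $y=x$ for (1.2). ∎

## 4 The undirected transshipment problem

In this section we assume the hypotheses of Theorem 1.1.

### 4.1 Cost and energy

By Lemma 3.1, the flow $y(0)=q(0)$ satisfies $|y(0)|\le x(0)$. It satisfies (3.4) with equality. So Lemma 3.2 applies with $\eta\le\varepsilon/10$, and for every $k$ the vector $y(k)$ is a flow with $|y(k)|\le x(k)\le x(0)$.

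Define the cost $\mathcal V(k):=c^\top x(k)$ and the energy $\mathcal E(k):=b^\top p(k)$. By (3.1),
$$\mathcal E(k)=\sum_e f_e\,\Delta_ep(k)\qquad\text{for every flow } f. \tag{4.1}$$
Taking $f=q(k)$ shows that $\mathcal E(k)=\sum_e c_eq_e(k)^2/x_e(k)\ge0$.

**Lemma 4.1 (Average energy).** *For every $k$, we have $\sum_{j<k}\mathcal E(j)\le(1+\varepsilon/4)\,k\cdot\mathrm{opt}$.*

*Proof.* Fix $e$ and put $r_j=|\Delta_ep(j)|/c_e$. Then $a_e(j)=h(r_j-1)$ and $a_e(j)^2\le\eta|a_e(j)|\le\eta h(r_j+1)$. By (3.2),
$$0\ge\ln\frac{x_e(k)}{x_e(0)}\ge h\sum_{j<k}\big((1-\eta)r_j-(1+\eta)\big).$$
Hence
$$\sum_{j<k}|\Delta_ep(j)|\le\frac{1+\eta}{1-\eta}\,kc_e\le(1+\varepsilon/4)\,kc_e.$$
Multiply by $|f^\star_e|$ for an optimal flow $f^\star$, sum over $e$, and apply (4.1). ∎

**Lemma 4.2 (Cost drop).** *For every $k$, we have $\mathcal V(k+1)-\mathcal V(k)\le\frac h2\big(\mathcal E(k)-\mathcal V(k)\big)\le0$.*

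*Proof.* We omit the argument $k$. By (4.1) for the flow $y$, Ohm's law and the AM–GM inequality,
$$\mathcal E\le\sum_e x_e|\Delta_ep|=c^\top|q|\le\frac12\sum_e c_e\Big(x_e+\frac{q_e^2}{x_e}\Big)=\frac{\mathcal V+\mathcal E}{2}.$$
This gives $\mathcal E\le\mathcal V$. It also bounds the change in cost, which equals $h(c^\top|q|-\mathcal V)$. ∎

### 4.2 Proof of convergence

*Proof of Theorem 1.1.* Since $y(k)$ is a flow and $|y(k)|\le x(k)$, only the last inequality needs proof. Suppose that $\mathcal V(k)>(1+\varepsilon)\mathrm{opt}$. By Lemma 4.2, the same holds at all earlier steps. Using (3.2) and the two lemmas,
$$\ln\frac{\mathcal V(k)}{\mathcal V(0)}\le\frac h2\sum_{j<k}\Big(\frac{\mathcal E(j)}{\mathcal V(j)}-1\Big)\le\frac{hk}2\Big(\frac{1+\varepsilon/4}{1+\varepsilon}-1\Big)\le-\frac{hk\varepsilon}4.$$
Every flow brings $b_P$ units into the set $\{v:b_v>0\}$, so $\mathcal V(k)>\mathrm{opt}\ge b_P$. Also $\mathcal V(0)\le mCb_P$. Therefore $k<4\ln(mC)/(h\varepsilon)$. ∎

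## 5 The directed transshipment problem

In this section we assume the hypotheses of Theorem 1.2. Put
$$M:=\sum_{e\in E}x_e(0)=m+2mb_P^2,\qquad \delta:=\varepsilon/M.$$
Every $x_e(0)$ is at least $1$, so $|E|\le M$.

A *cycle* is a simple cycle of the underlying undirected multigraph, together with a direction of traversal. We identify it with the vector $\gamma$ that is $1$ on forward edges, $-1$ on backward edges and $0$ elsewhere. It has at most $n$ edges and satisfies $B\gamma=0$.

### 5.1 The preconditioned instance

**Lemma 5.1 (Near feasibility).** *Lemma 3.2 applies with $\eta=hn^2C$. For all $k$, $e$ and $S$,*
$$0<x_e(k)\le M\qquad\text{and}\qquad|\mathrm{in}_S(x(k))-b_S|\le e^{-hk}M.$$

*Proof.* Under $x(0)$, the new edges give each vertex $v$ a net inflow of $2mb_Pb_v$, and the edges of $E_0$ carry $m$ units in total. So
$$|\mathrm{in}_S(x(0))-2mb_Pb_S|\le m.$$
If $b_S>0$, then $b_S\ge1$ and $\mathrm{in}_S(x(0))\ge 2mb_S-m\ge b_S$. This is (3.4), and clearly $\eta\le1/2$. The same display gives $|\mathrm{in}_S(x(0))-b_S|\le M$ for every $S$. Now apply items 1 and 2 of Lemma 3.2. ∎

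**Lemma 5.2 (Decay around a cycle).** *If $\gamma$ is a cycle with $c^\top\gamma\ge1$, then for every $k$,*
$$\sum_e\gamma_ec_e\ln\frac{x_e(k)}{x_e(0)}\le-\frac{hk}2\,c^\top\gamma.$$

*Proof.* Consider one step. By (3.1) we have $\sum_e\gamma_e\Delta_ep=0$, so (3.3) gives $\sum_e\gamma_ec_ea_e=-h\,c^\top\gamma$. On each edge of the cycle, (3.2) and item 3 of Lemma 3.2 give
$$\gamma_ec_e\ln(1+a_e)\le\gamma_ec_ea_e+c_ea_e^2\le\gamma_ec_ea_e+\eta^2.$$
The error terms add up to at most $n\eta^2=h^2n^5C^2\le h/2\le h\,c^\top\gamma/2$. Sum over the $k$ steps. ∎

### 5.2 Proof of convergence

The next lemma does not involve the dynamics.

**Lemma 5.3 (A witness cycle).** *Let $x\in\mathbb R^E_{>0}$ satisfy $|\mathrm{in}_S(x)-b_S|<\delta$ for all $S$. Suppose that $\|x-f\|_\infty\ge\varepsilon$ for every optimal solution $f$ of the original instance. Then there is a cycle $\gamma$ with $c^\top\gamma\ge1$ whose forward edges have $x_e\ge\delta$ and whose backward edges lie in $E_0$.*

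*Proof.* The optimal solutions of the original instance form a nonempty closed set. Let $f^\star$ be one that is nearest to $x$ in Euclidean distance, and put $d=x-f^\star$. Redirect the edges according to $d$, by reversing those with $d_e<0$. Call $e$ *heavy* if $|d_e|\ge\delta$.

Some edge has $|d_e|\ge\varepsilon$. Say that it now points from $u$ to $v$, and let $S$ be the set of vertices reachable from $v$ along redirected heavy edges. No heavy edge leaves $S$. If $u\notin S$, then
$$\mathrm{in}_S(x)-b_S=\mathrm{in}_S(d)\ge\varepsilon-(|E|-1)\delta\ge\delta,$$
contrary to the hypothesis. So $u\in S$, and there is a cycle $\gamma$ of heavy edges with $\gamma_e=\operatorname{sign}d_e$ on each of them.

A forward edge of $\gamma$ has $x_e\ge f_e^\star+\delta\ge\delta$. A backward edge has $f^\star_e\ge x_e+\delta>\delta$, and so lies in $E_0$.

It remains to bound the cost. If $\gamma$ contains a new edge, that edge is forward, and $c^\top\gamma\ge nC-(n-1)C\ge1$. Otherwise $f^\star+\delta\gamma$ is a non-negative flow on $E_0$ that is strictly nearer to $x$ than $f^\star$ is. It is therefore not optimal, so the integer $c^\top\gamma$ is positive. ∎

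*Proof of Theorem 1.2.* Positivity is part of Lemma 5.1. Put $\Lambda:=\ln(M/\delta)$. Since $M\le3mb_P^2$ and $\varepsilon\le1/3$, we have $\Lambda=\ln(M^2/\varepsilon)<4\ln(mb_P/\varepsilon)$. The hypothesis on $k$ thus gives
$$hk>6nC\Lambda. \tag{5.1}$$
In particular $e^{-hk}M<\delta$. If the conclusion fails, Lemmas 5.1 and 5.3 provide a witness cycle $\gamma$ for $x(k)$.

On a forward edge of $\gamma$ we have $x_e(k)\ge\delta$ and $x_e(0)\le M$. On a backward edge we have $x_e(k)\le M$ and $x_e(0)\ge1\ge\delta$. In both cases
$$\gamma_e\ln\frac{x_e(k)}{x_e(0)}\ge-\Lambda.$$
The backward edges lie in $E_0$, so their costs add up to at most $nC$. Hence
$$\sum_ec_e|\gamma_e|\le c^\top\gamma+2nC\le3nC\,c^\top\gamma.$$
Combining these two bounds with Lemma 5.2,
$$-3nC\Lambda\,c^\top\gamma\le\sum_e\gamma_ec_e\ln\frac{x_e(k)}{x_e(0)}\le-\frac{hk}2\,c^\top\gamma.$$
Thus $hk\le6nC\Lambda$, which contradicts (5.1). ∎
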